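\documentclass[11pt, reqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm,mathtools,mathrsfs}
\usepackage[shortlabels]{enumitem}
\usepackage[parfill]{parskip}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\numberwithin{equation}{section}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cx}{\mathbb{C}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\HH}{\mathscr{H}}
\newcommand{\XX}{\mathscr{X}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\id}{\mathrm{Id}}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\err}[1]{\lVert #1\rVert_{\HH\to L^2(\pi)}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Tr}{Tr}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
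\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assump}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\title[Approximation of Markov operators uniformly in time]
{Nonparametric approximation\\ of Markov operators uniformly in time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Mollenhauer and Koltai proved that a conditional expectation operator $P$,
restricted to a dense reproducing kernel Hilbert space $\HH$, can be
approximated in operator norm by Hilbert--Schmidt operators $A$ on $\HH$.
For Markov operators, we ask that $A^t$ approximate $P^t$ to accuracy $\delta$
for all $t\ge1$ simultaneously. We show that this is possible for every
$\delta$ if and only if the orbits of $P$ are relatively compact in $L^2$.
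For every reversible chain, and for nonreversible chains under a sector
condition, an operator of rank $O(\delta^{-2})$ suffices. No spectral gap,
compactness or smoothness is needed. More precisely, we determine the
worst-case rank for reversible chains, up to absolute constants in rank and
accuracy, as an explicit function of the kernel eigenvalues and the spectral
gap. The lower bound holds for every admissible kernel and every atomless
invariant measure. Finally, we prove that the forecasts of centered kernel
EDMD converge almost surely, uniformly in time, whenever the chain tends to
equilibrium in $L^2$, however slowly.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Let $(X_t)_{t\ge0}$ be a stationary Markov chain on a measurable space
$(E,\mathcal F_E)$, with Markov kernel $p$ and marginal distribution $\pi$.
Its \emph{Markov operator} is the contraction $P$ on $L^2(\pi)$ given by
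\[
 [Pf](x):=\Ex[f(X_1)\mid X_0=x]=\int_E f(y)\,p(x,\dd y).
\]
Let $\HH$ be a reproducing kernel Hilbert space (RKHS) whose inclusion
$\iota\colon\HH\to L^2(\pi)$ has dense range. The main theorem of Mollenhauer
and Koltai \cite[Theorem~3.3]{MK} provides, for every $\delta>0$, a
Hilbert--Schmidt operator $A$ on $\HH$ with $\norm{\iota A-P\iota}<\delta$.
We look for an operator $A$ on $\HH$, of the smallest possible rank, with the
stronger property
\begin{equation}\label{eq:goal}
 \sup_{t\ge1}\,\err{A^t-P^t}\le\delta,
 \qquad\text{where }\err{A^t-P^t}:=\norm{\iota A^t-P^t\iota}.
\end{equation}

\subsection*{Scope of this work}
We decide for which chains \eqref{eq:goal} can be achieved, and we prove
matching upper and lower bounds on the required rank. As in \cite{MK}, the
main results belong to approximation theory: $A$ may depend on $P$, and we
assume neither that $P$ is compact nor that it maps $\HH$ into itself.
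We complement them with a consistency theorem for an empirical estimator.

\begin{example}[Long-term forecasts]
An operator on $\HH$ can be iterated. Methods such as kernel-based extended
dynamic mode decomposition (EDMD) exploit this and predict
$\Ex[f(X_t)\mid X_0=\cdot\,]$ by $A^tf$. A one-step bound says little about
such forecasts. Telescoping gives only
\[
 \err{A^t-P^t}\le\err{A-P}\sum_{s=0}^{t-1}\norm{A^s}_{\HH\to\HH}.
\]
The sum need not be bounded in $t$. Moreover, $\norm{A}_{\HH\to\HH}$ must tend
to infinity as the one-step error tends to zero, unless $P$ leaves
$\iota\HH$ invariant. Property \eqref{eq:goal} says that a single linear
model predicts all observables in the unit ball of $\HH$ on all time scales
of the chain, of which there may be infinitely many.
\end{example}

\subsection*{Structure of this paper}
Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:main}
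states the results. Section~\ref{sec:prelim} collects assumptions and tools.
The approximation theorems are proved in Section~\ref{sec:approx}, with one
lemma deferred to the appendix. Section~\ref{sec:empirical} treats empirical
estimation. Section~\ref{sec:application} contains examples, and
Section~\ref{sec:outlook} lists open questions.

\section{Related work}\label{sec:related}

The one-step theorem of \cite{MK} has been followed by a quantitative theory.
Learning rates under source conditions were obtained by Talwai et al.\
\cite{Talwai} and, with lower bounds, by Li et al.\ \cite{Li22,Li24}. Kostic
et al.\ \cite{Kostic} show that reduced rank regression attains the best
one-step error of a given rank, up to a statistical term. Kachaiev et al.\
\cite{KVR} treat data from one trajectory of a uniformly ergodic chain.

Forecasts over a finite horizon are studied by Korda and Mezi\'c \cite{KM}
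and by Colbrook et al.\ \cite{CLRT}. The closest result in the kernel
literature is due to Inzerilli et al.\ \cite{DLI}. They remove the eigenvalue
$1$ by centering the features and obtain learning bounds which are uniform in
time. These bounds rely on geometric decay of the powers of the remaining
operator. Our Theorem~\ref{thm:estimation} uses their centering, and needs no
rate of decay. Time-uniform bounds for Markov state models, in terms of
spectral gaps and dominant eigenfunctions, go back to Sarich, No\'e and
Sch\"utte \cite{SNS}. Fornace and Lindsey \cite{FL} bound the error of
compressed reversible chains by a Nystr\"om approximation error.

The question of rank also belongs to model reduction. For $e^{-tL}f$ with a
positive definite matrix $L$, the rational Krylov spaces of Druskin,
Knizhnerman and Zaslavsky \cite{DKZ} serve the whole range $0\le t<\infty$.
Their dimension is of the order of $\log(1/\delta)$ times the logarithm of
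the condition number of $L$, for each initial vector $f$. For Markov chains,
this bound becomes infinite as the spectral gap closes. To our knowledge,
neither a rank bound for \eqref{eq:goal} without a gap nor the sharp joint
dependence on gap and kernel was known.

Several of our tools are classical. The analysis of Galerkin methods by
resolvent integrals and C\'ea's lemma is standard for parabolic equations
\cite{Thomee}. Lower bounds for widths by a trace argument are in the spirit
of Ismagilov's theorem, see \cite{Pinkus}. Our extremal chains are versions of
the trap model of Bouchaud \cite{Bouchaud}. The log-determinant in our bounds
is known as information gain in Gaussian process optimization \cite{SKKS}.
The qualitative Theorem~\ref{thm:characterization} rests on the
Jacobs--de Leeuw--Glicksberg decomposition \cite{EFHN}.

\section{Main results}\label{sec:main}

Throughout, $\HH$ is a separable RKHS of measurable functions which is dense
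in $L^2(\pi)$, and its kernel $k$ satisfies
$\kappa^2:=\int k(x,x)\,\dd\pi(x)<\infty$ (Assumptions~\ref{ass:moment}
and~\ref{ass:dense} below). We call $P$ \emph{reversible} if it is
self-adjoint on $L^2(\pi)$.

\begin{theorem}[Approximation of all powers]\label{thm:main}
There is an absolute constant $C$ with the following property. For every
reversible Markov operator $P$ and every $\delta>0$, there is a bounded
operator $A\colon\HH\to\HH$ such that
\[
 \rank A\le 1+C\,\frac{\kappa^2}{\delta^2}
 \qquad\text{and}\qquad
 \sup_{t\ge1}\,\err{A^t-P^t}\le\delta .
\]
\end{theorem}

\begin{remark}\leavevmode
\begin{enumerate}
\item Theorem~\ref{thm:main} contains the main theorem of \cite{MK}, also for
a conditional expectation operator $P\colon L^2(\nu)\to L^2(\pi)$ with
different marginals. Indeed, $(f,g)\mapsto(Pg,P^*f)$ is a reversible Markov
operator on two disjoint copies of $E$ carrying $\pi/2$ and $\nu/2$. Apply the
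theorem with the RKHS $\HH\oplus\HH$, put $t=1$, and take the off-diagonal
block of $A$.
\item In terms of $\kappa$, the rank is of the order already needed for one
step. If $\pi$ is uniform on $n$ points, $k$ is the Kronecker kernel and
$P=\id$, then $\kappa=1$ and any one-step error below $n^{-1/2}$ requires
rank $n$.
\end{enumerate}
\end{remark}

Theorem~\ref{thm:main} follows from a finer bound, which also covers
nonreversible chains. Let $L^2_0$ be the space of functions of mean zero in
$L^2(\pi)$. We say that $P$ \emph{has gap} $\gamma\in[0,1]$, respectively is
\emph{$M$-sectorial} with $M\ge1$, if
\[
 \abs{\ip{Pf}{f}}\le1-\gamma,
 \qquad\text{respectively}\qquad
 \abs{1-\ip{Pf}{f}}\le M\big(1-\abs{\ip{Pf}{f}}\big),
\]
for all complex-valued $f\in L_0^2$ of norm one. Every $P$ has gap $0$. For
reversible $P$, the largest admissible $\gamma$ is the absolute spectral gap.

Let $\sigma_1^2\ge\sigma_2^2\ge\dots$ be the eigenvalues of the centered
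kernel covariance operator. They depend only on $k$ and $\pi$, and
$\sum_j\sigma_j^2\le\kappa^2$. For $1\le\ell<\infty$ put
\[
 N_\ell(\delta):=\sum_{j:\,\sigma_j>\delta}
 \ell\,\log\Big(1+\frac{\sigma_j^2}{\ell\,\delta^2}\Big),
 \qquad
 N_\infty(\delta):=\sum_{j:\,\sigma_j>\delta}\frac{\sigma_j^2}{\delta^2}.
\]
Then $N_\ell(\delta)$ increases to $N_\infty(\delta)\le\kappa^2/\delta^2$ as
$\ell\to\infty$. For a horizon $T\in\{1,2,\dots,\infty\}$, let $r_T(\delta;P)$
be the least rank of a bounded operator $A$ on $\HH$ with
$\err{A^t-P^t}\le\delta$ for all integers $1\le t\le T$.

\begin{theorem}[Upper bound on the rank]\label{thm:upper}
Let $P$ have gap $\gamma\in[0,1]$, and put
$\ell:=1+\log\min\{T,1/\gamma\}\in[1,\infty]$. If $P$ is reversible or
$M$-sectorial, then
\[
 r_T(\delta;P)\le1+C\,N_\ell(\delta/3)\qquad\text{for all }\delta>0 .
\]
The constant $C$ is absolute in the reversible case and depends only on $M$
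in the sectorial case.
\end{theorem}

This bound is sharp for each individual kernel.

\begin{theorem}[Lower bound on the rank]\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let $\pi$ be
atomless, $0<\gamma\le1/8$, $\ell:=1+\log(1/\gamma)$ and $\delta>0$. Then there
is a reversible Markov operator $P$ on $L^2(\pi)$ with gap $\gamma$ such that
\[
 r_T(\delta;P)\ge c\,N_\ell(3\delta)
 \qquad\text{whenever } T\ge\gamma^{-1}\log(\sigma_1/\delta).
\]
\end{theorem}

\begin{corollary}[Worst-case rank]\label{cor:sharp}
Let $\pi$ be atomless, $0\le\gamma\le1/8$ and $\ell:=1+\log(1/\gamma)$. With
absolute constants $c,C>0$,
\[
 c\,N_\ell(3\delta)\le\sup_P\,r_\infty(\delta;P)\le1+C\,N_\ell(\delta/3),
\]
where $P$ ranges over the reversible Markov operators on $L^2(\pi)$ with gap
$\gamma$. For $\gamma=0$, the supremum is of exact order $\delta^{-2}$ as
$\delta\to0$, whatever the kernel.
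\end{corollary}

Thus the exponent in Theorem~\ref{thm:main} cannot be improved even for the
Gaussian kernel. Without reversibility or a sector condition there is no
uniform rank bound (Example~\ref{ex:register}), but we can still say exactly
when \eqref{eq:goal} is attainable.

\begin{theorem}[General Markov operators]\label{thm:characterization}
For any Markov operator $P$, the following are equivalent.
\begin{enumerate}[(i)]
\item For every $\delta>0$, some finite-rank operator $A$ on $\HH$ satisfies
\eqref{eq:goal}.
\item For every $\delta>0$, some Hilbert--Schmidt operator $A$ on $\HH$
satisfies \eqref{eq:goal}.
\item Every orbit $\{P^tf:t\ge0\}$ is relatively compact in $L^2(\pi)$.
\item $P^tf\to0$ in $L^2(\pi)$ for every $f$ which is orthogonal to all complex
eigenfunctions of $P$ with eigenvalues of modulus one.
\end{enumerate}
\end{theorem}

For a deterministic system, $P$ is an isometry and (iv) means that the system
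has discrete spectrum. Condition (iv) also holds whenever
\begin{equation}\label{eq:equilibrium}
 P^tf\to\int f\,\dd\pi\quad\text{in }L^2(\pi)\text{ for every }f\in L^2(\pi).
\end{equation}
In this case, time-uniform approximations can be computed from data.

\begin{theorem}[Estimation]\label{thm:estimation}
Let $k$ be bounded and let $P$ satisfy \eqref{eq:equilibrium}. Let
$\widehat P_{n,t}$ be the $t$-step forecast \eqref{eq:forecast} of centered
kernel EDMD, computed from $n$ independent copies of $(X_0,X_1)$ with
regularization parameter $\lambda_n$. If $\lambda_n\to0$ and
$n\lambda_n^4/\log n\to\infty$, then
\[
 \sup_{t\ge1}\,\err{\widehat P_{n,t}-P^t}\to0\qquad\text{almost surely.}
\]
\end{theorem}

\section{Preliminaries and assumptions}\label{sec:prelim}

\subsection{Assumptions on $\HH$}
We write $\varphi(x):=k(x,\cdot)$ for the feature map.

\begin{assump}[Measurability and second moment]\label{ass:moment}
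The real RKHS $\HH$ is separable, its elements are measurable, and
$\kappa^2=\int\norm{\varphi}_\HH^2\,\dd\pi<\infty$.
\end{assump}

\begin{assump}[Density]\label{ass:dense}
The inclusion $\iota\colon\HH\to L^2(\pi)$ has dense range.
\end{assump}

Both are among the assumptions of \cite{MK}. The first makes $\iota$ a
Hilbert--Schmidt operator with Hilbert--Schmidt norm $\kappa$. The
\emph{centered inclusion}
\[
 \iota_0\colon\HH\to L_0^2,\qquad \iota_0f:=\iota f-\int f\,\dd\pi,
\]
has dense range, and $\iota_0^*\iota_0$ is the centered covariance operator.
Hence the $\sigma_j$ are the singular values of $\iota_0$. Both $L_0^2$ and
the constants are invariant under $P$.

\subsection{Galerkin approximation}
Hilbert spaces are real. They are complexified when we speak of spectra,
resolvents or the \emph{numerical range} $\{\ip{Pu}{u}:\norm u=1\}$. If the
numerical range of $P$ lies in a closed set $\Sigma$, then so does the
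spectrum, and $\norm{(\zeta-P)^{-1}}\le1/\dist(\zeta,\Sigma)$ for
$\zeta\notin\Sigma$.

Let $P$ be a contraction on a Hilbert space $\XX$, and let $V\subset\XX$ be a
finite-dimensional subspace with orthogonal projection $\Pi_V$. The
\emph{Galerkin operator} $P_V:=\Pi_VP|_V$ is a contraction whose numerical
range is contained in that of $P$. For a bounded operator $J$ with values in
$\XX$, put
\[
 \mathcal E_T(V,J):=\sup_{1\le t\le T}\norm{(P^t-P_V^t\Pi_V)J}.
\]
This is a seminorm in $J$, bounded by $2\norm J$. We will use the following
\emph{splitting principle}. Suppose $\XX=\XX_1\oplus\XX_2$ is an orthogonal
sum of invariant subspaces, $V_i\subset\XX_i$, and $J_i$ is the component of
$J$ in $\XX_i$. Then $J_i^*J_i\le J^*J$ and
\begin{equation}\label{eq:split}
 \mathcal E_T(V_1\oplus V_2,J)\le\mathcal E_T(V_1,J_1)+\mathcal E_T(V_2,J_2).
\end{equation}

The next lemma allows us to choose Galerkin spaces anywhere in $L^2(\pi)$.

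\begin{lemma}[Lifting to $\HH$]\label{lem:lift}
Let $V\subset L^2(\pi)$ be finite-dimensional and $\varepsilon>0$. There is a
bounded operator $A$ on $\HH$ with $\rank A\le\dim V$ and
$\norm{\iota A^t-P_V^t\Pi_V\iota}\le\varepsilon$ for all $t\ge1$.
\end{lemma}

\begin{proof}
By density, there are linear maps $R\colon V\to\HH$ for which $\iota R$ is
arbitrarily close to the inclusion $\id_V$ of $V$. Replacing $R$ by
$R(\Pi_V\iota R)^{-1}$, we keep this property and gain $\Pi_V\iota R=\id_V$.
Put $A:=RP_V\Pi_V\iota$. Then $A^t=RP_V^t\Pi_V\iota$, and therefore
$\norm{\iota A^t-P_V^t\Pi_V\iota}\le\norm{\iota R-\id_V}\,\norm\iota$.
\end{proof}

\subsection{Log-determinants}
For an operator $J$ defined on a finite-dimensional Hilbert space, put
\[
 \Phi_\ell(J,\delta):=\ell\log\det\Big(\id+\frac{J^*J}{\ell\delta^2}\Big),
 \qquad \Phi_\infty(J,\delta):=\frac{\Tr(J^*J)}{\delta^2}.
\]
This quantity increases with $\ell$ and with $J^*J$. For $b\ge1$, we have
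\begin{equation}\label{eq:scaling}
 \Phi_{b\ell}(J,\delta)\le b\,\Phi_\ell(J,\delta),\qquad
 \Phi_\ell(J,\delta/b)\le b^2\,\Phi_\ell(J,\delta).
\end{equation}
If $B_1,\dots,B_K$ are positive semidefinite and
$\sum_kB_k\le b\,J^*J/\delta^2$ with $b\ge1$, then concavity and monotonicity
of $\log\det$ give
\begin{equation}\label{eq:concave}
 \sum_{k=1}^K\log\det(\id+B_k)
 \le K\log\det\Big(\id+\frac{b\,J^*J}{K\delta^2}\Big)\le b\,\Phi_K(J,\delta).
\end{equation}

\subsection{Three classical theorems}
We use the following results without proof.

\emph{Lyapunov's convexity theorem} \cite[Chapter~IX]{DU}. If $\pi$ is atomless
and $g_1,\dots,g_m\in L^1(\pi)$, then every measurable set $B$ has a
measurable subset $B'$ with $\int_{B'}g_i\,\dd\pi=\frac12\int_Bg_i\,\dd\pi$
for all $i$.

\emph{The Jacobs--de Leeuw--Glicksberg decomposition} \cite[Chapter~16]{EFHN}.
Let $P$ be a contraction on a complex Hilbert space, and let $\XX_{\mathrm u}$
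be the closed span of its eigenvectors with eigenvalues of modulus one. Then
$\XX_{\mathrm u}$ and $\XX_{\mathrm u}^\perp$ are invariant, and $0$ lies in
the weak closure of the orbit of every $f\in\XX_{\mathrm u}^\perp$.

\emph{Hoeffding's inequality in Hilbert spaces} \cite{Pinelis}. The average of
$n$ independent centered random vectors of norm at most $b$ in a separable
Hilbert space has norm at least $\varepsilon$ with probability at most
$2\exp(-n\varepsilon^2/(2b^2))$.

\section{Nonparametric approximation of the powers of $P$}\label{sec:approx}

\subsection{Proof of the upper bound}
The upper bound rests on a statement about Hilbert space contractions. For
$M\ge1$ and $\gamma\in[0,1]$, let
\[
 \Sigma:=\{w\in\Cx:\ \abs{1-w}\le M(1-\abs w),\ \abs w\le1-\gamma\}.
\]
In this subsection, $C$ denotes constants which depend only on $M$.

\begin{proposition}[Galerkin spaces for all time scales]\label{prop:galerkin}
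Let $P$ be a contraction on $\XX$ with numerical range in $\Sigma$. Let
$J\colon H\to\XX$ be linear, where $H$ is a finite-dimensional Hilbert space.
Let $T\le\infty$ and $\ell:=1+\log\min\{T,1/\gamma\}$. For every $\delta>0$,
there is a subspace $V\subset\XX$ with
\[
 \dim V\le C\,\Phi_\ell(J,\delta)\qquad\text{and}\qquad
 \mathcal E_T(V,J)\le\delta .
\]
\end{proposition}

The idea is to split the resolvent at distance $s$ from the point $1$ into
two parts. The first is a low-pass filter, which accumulates all scales
slower than $s$. We approximate it greedily, from slow to fast scales, and a
monotone quadratic form limits the total number of vectors chosen. The second
part is localized at the scale $s$ and holomorphic, so that we can expand it
in power series.

\begin{proof}
By \eqref{eq:scaling}, it suffices to achieve $\mathcal E_T(V,J)\le C\delta$.
In Steps 1--5 we assume that $\tau:=\min\{T,1/\gamma\}$ is finite.

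\emph{Step 1: contours.}
Let $\Delta:=\{\zeta:\abs{1-\zeta}\le2M(1-\abs\zeta)\}$. This is a compact
convex set with piecewise smooth boundary, and its interior contains
$\Sigma\setminus\{1\}$. Let $\Gamma_t$ be the positively oriented boundary of
\[
 \Delta\cup\{\abs{1-\zeta}\le1/t\}\quad\text{if }t\le1/\gamma,
 \qquad
 \Delta\setminus\{\abs{1-\zeta}<\gamma/2\}\quad\text{if }t>1/\gamma .
\]
In both cases $\Gamma_t$ encloses $\Sigma$. We claim that
\begin{equation}\label{eq:contour}
 \dist(\zeta,\Sigma)\ge\frac{\abs{1-\zeta}}{4M}\quad(\zeta\in\Gamma_t),
 \qquad
 \int_{\Gamma_t}\frac{\abs\zeta^t}{\abs{1-\zeta}}\,\abs{\dd\zeta}\le C .
\end{equation}
The function $\abs{1-\zeta}-M(1-\abs\zeta)$ is $2M$-Lipschitz, nonpositive on
$\Sigma$, and at least $\abs{1-\zeta}/2$ outside the interior of $\Delta$. This
proves the first bound except on the arc $\abs{1-\zeta}=\gamma/2$. There it
follows from $\abs{1-w}\ge\gamma$ for $w\in\Sigma$.

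The circular part of $\Gamma_t$ contributes at most $2\pi e$ to the integral.
The rest lies on $\partial\Delta$ and satisfies $\abs{1-\zeta}\ge1/(2t)$ and
$\abs\zeta^t\le\exp(-t\abs{1-\zeta}/(2M))$. By convexity, the part of
$\partial\Delta$ within distance $\rho$ of $1$ has length at most $2\pi\rho$.
Summing over the annuli $2^{j-1}\le t\abs{1-\zeta}\le2^j$, $j\ge0$, bounds this
contribution by $4\pi\sum_{j\ge0}\exp(-2^{j}/(4M))$. This proves
\eqref{eq:contour}.

For $t\le T$, all $\zeta\in\Gamma_t$ satisfy $1/(2\tau)\le\abs{1-\zeta}\le2$.
Hence $s_k\le\abs{1-\zeta}\le2s_k$ for one of the scales
\[
 s_k:=2^{k-2}/\tau,\qquad 1\le k\le K:=2+\lceil\log_2\tau\rceil\le3\ell .
\]

\emph{Step 2: energy norms.}
Let $S:=\id-\frac12(P+P^*)\ge0$. The condition on the numerical range gives
$\abs{\ip{(\id-P)u}{u}}\le M\ip{Su}{u}$. By polarization,
\begin{equation}\label{eq:sector}
 \abs{\ip{(\id-P)u}{v}}\le2M\,\norm{S^{1/2}u}\,\norm{S^{1/2}v}.
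\end{equation}
For $s>0$, define
\[
 \norm u_s^2:=\norm u^2+s^{-1}\ip{Su}{u},\qquad
 W_s:=(\id+S/s)^{-1},\qquad \Psi_s:=(S/s)^{1/2}W_s .
\]
We write $\dist_s$ for distances in the Hilbert norm $\norm\cdot_s$. Since
$x/(1+x)^2\le\min\{x,1/x\}$, the spectral theorem yields
\begin{equation}\label{eq:square}
 \sum_{k=1}^K\Psi_{s_k}^2\le4\,\id .
\end{equation}
Put $a:=1/(8M)$ and
$\Omega_s:=\{\zeta:\abs{1-\zeta}\le3s,\ \dist(\zeta,\Sigma)\ge as\}$. For
$\zeta\in\Omega_s$ and $w\in\Sigma$,
\[
 s+\abs{1-w}\le4s+\abs{\zeta-w}\le(1+4/a)\abs{\zeta-w}.
\]
We apply this with $w=\ip{Pu}{u}/\norm u^2$. Together with \eqref{eq:sector},
we obtain for all $\zeta\in\Omega_s$
\begin{equation}\label{eq:coercive}
 s\norm u_s^2\le C\abs{\ip{(\zeta-P)u}{u}},\qquad
 \abs{\ip{(\zeta-P)u}{v}}\le Cs\,\norm u_s\norm v_s .
\end{equation}
Let $U(\zeta):=(\zeta-1)(\zeta-P)^{-1}$. We claim that
\begin{equation}\label{eq:local}
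 \norm{(U(\zeta)-W_s)f}_s\le C\norm{\Psi_sf}
 \qquad(\zeta\in\Omega_s,\ f\in\XX).
\end{equation}
Indeed, $\id-W_s=s^{-1}SW_s$, so $u:=(U(\zeta)-W_s)f$ solves
\[
 (\zeta-P)u=\frac{\zeta-1}{s}\,SW_sf-(\id-P)W_sf .
\]
By the Cauchy--Schwarz inequality and \eqref{eq:sector},
\[
 \abs{\ip{(\zeta-P)u}{u}}\le(3+2M)\norm{S^{1/2}W_sf}\,\norm{S^{1/2}u}
 \le(3+2M)\,s\,\norm{\Psi_sf}\,\norm u_s .
\]
Now \eqref{eq:local} follows from \eqref{eq:coercive}.

\emph{Step 3: the low-pass part.}
For a finite-dimensional $V\subset\XX$ and $h\in H$, let
\[
 G(s,V;h):=\max_{v\in V}\big(2\ip{Jh}{v}-\norm v_s^2\big).
\]
This is nondecreasing in $s$, and $0\le G(s,V;h)\le\norm{Jh}^2$. Since
$\ip{Jh}{v}=\ip{W_sJh}{v}_s$, completing the square gives
\begin{equation}\label{eq:G}
 G(s,V;h)=\norm{\Pi^s_VW_sJh}_s^2,
\end{equation}
where $\Pi_V^s$ is the $\norm\cdot_s$-orthogonal projection onto $V$.

Start with $V_0:=\{0\}$. Given $V_{k-1}$, consider
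\[
 R_k:=(\id-\Pi^{s_k}_{V_{k-1}})W_{s_k}J\colon\ H\to(\XX,\norm\cdot_{s_k}).
\]
Let $E_k$ be the orthogonal projection in $H$ onto the span of the right
singular vectors of $R_k$ with singular values greater than $\delta$. Put
$V_k:=V_{k-1}+\range(R_kE_k)$. The $\norm\cdot_{s_k}$-orthogonal projection of
$W_{s_k}Jh$ onto $V_k$ is the orthogonal sum of its projection onto $V_{k-1}$
and of $R_kE_kh$. Consequently,
\begin{equation}\label{eq:lowpass}
 \dist_{s_k}(W_{s_k}Jh,V_k)=\norm{R_k(\id-E_k)h}_{s_k}\le\delta\norm h,
\end{equation}
and by \eqref{eq:G},
\[
 G(s_k,V_k;h)\ge G(s_k,V_{k-1};h)+\delta^2\norm{E_kh}^2 .
\]
We sum these inequalities, using the monotonicity of $G$ in $s$. The result
is the operator inequality $\delta^2\sum_kE_k\le J^*J$. By
\eqref{eq:concave},
\begin{equation}\label{eq:count1}
 \dim V_K=\sum_k\rank E_k=\sum_k\log_2\det(\id+E_k)\le C\,\Phi_K(J,\delta).
\end{equation}

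\emph{Step 4: the localized part.}
Fix $k$ and write $s=s_k$. The set
\[
 Z_k:=\{\zeta:\abs{1-\zeta}\le2s,\ \dist(\zeta,\Sigma)\ge2as\}
\]
can be covered by at most $C$ discs of radius $as/4$ with centers in $Z_k$.
For each center $\zeta_0$, the closed disc of radius $as$ about $\zeta_0$ lies
in $\Omega_s$. By \eqref{eq:local} and Cauchy's estimates, there are operators
$B_m$, depending on $k$ and $\zeta_0$, with
\[
 U(\zeta)-W_s=\sum_{m\ge0}\Big(\frac{\zeta-\zeta_0}{as}\Big)^mB_m,
 \qquad\norm{B_mf}_s\le C\norm{\Psi_sf}.
\]
Let $F_{k,m}$ be the orthogonal projection in $H$ onto the span of the right
singular vectors of $\Psi_{s_k}J\colon H\to\XX$ with singular values greater
than $2^m\delta$. Let $V$ be spanned by $V_K$ and by the real and imaginary
parts of the vectors $B_mJF_{k,m}h$, for all $h\in H$, all $k$ and $m$, and
all centers. Denote its complexification by $V_\Cx$.

For $\zeta\in Z_k$, the expansion on a covering disc and \eqref{eq:lowpass}
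give
\begin{equation}\label{eq:best}
 \dist_{s_k}(U(\zeta)Jh,V_\Cx)
 \le\delta\norm h+C\sum_{m\ge0}4^{-m}\,2^m\delta\norm h\le C\delta\norm h .
\end{equation}
For $x\ge0$, the number of integers $m\ge0$ with $x>2^m$ is at most
$\log_2(1+x^2)$. Therefore, by \eqref{eq:square} and \eqref{eq:concave},
\[
 \sum_{k,m}\rank F_{k,m}
 \le\sum_k\log_2\det\big(\id+\delta^{-2}J^*\Psi_{s_k}^2J\big)
 \le C\,\Phi_K(J,\delta).
\]
With \eqref{eq:count1}, \eqref{eq:scaling} and $K\le3\ell$, we conclude that
$\dim V\le C\,\Phi_\ell(J,\delta)$.

\emph{Step 5: from resolvents to powers.}
Let $t\le T$ and $\zeta\in\Gamma_t$. By Step~1, $\zeta\in Z_k$ for some $k$.
Put $U_V(\zeta):=(\zeta-1)(\zeta-P_V)^{-1}\Pi_V$ and
$u:=(U(\zeta)-U_V(\zeta))Jh$. Then $(\zeta-P)u$ is orthogonal to $V_\Cx$, so
\[
 \ip{(\zeta-P)u}{u}=\ip{(\zeta-P)u}{U(\zeta)Jh-v}\qquad(v\in V_\Cx).
\]
By \eqref{eq:coercive} and \eqref{eq:best},
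$\norm u\le\norm u_{s_k}\le C\delta\norm h$. The contour $\Gamma_t$ encloses
the spectra of both $P$ and $P_V$, and thus
\[
 (P^t-P_V^t\Pi_V)Jh=\frac1{2\pi \mathrm i}\int_{\Gamma_t}
 \frac{\zeta^t}{\zeta-1}\,\big(U(\zeta)-U_V(\zeta)\big)Jh\,\dd\zeta .
\]
Now \eqref{eq:contour} gives $\mathcal E_T(V,J)\le C\delta$.

\emph{Step 6: no gap and infinite horizon.}
It remains to treat $\gamma=0$ and $T=\infty$. By the mean ergodic theorem,
$\XX$ is the orthogonal sum of the invariant subspaces $\XX_1:=\ker(\id-P)$
and $\XX_2:=\overline{\range(\id-P)}$. By \eqref{eq:split}, we may treat them
separately.

On $\XX_1$, we take the span of the left singular vectors of $J_1$ with
singular values greater than $\delta$. Its dimension is at most
$\Phi_\infty(J,\delta)$, and the error is at most $\delta$.

The contours $\Gamma_t$ and the bounds \eqref{eq:contour} do not depend on
$T$. They give
\[
 \norm{P^t(\id-P)}\le C\int_{\Gamma_t}\abs\zeta^t\abs{\dd\zeta}
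 \le\frac Ct+C\int_{\partial\Delta}\abs\zeta^t\abs{\dd\zeta}\longrightarrow0 .
\]
Hence $P^t\to0$ strongly on $\XX_2$, and $\norm{P^{T'}J_2}\le\delta$ for some
finite $T'$. The case already proved provides $V\subset\XX_2$ with
$\mathcal E_{T'}(V,J_2)\le\delta$. Its dimension is at most
$C\,\Phi_\infty(J,\delta)$, regardless of the size of $T'$. Since $P$ and $P_V$
are contractions, the error at times $t>T'$ is at most
$\norm{P^{T'}J_2}+\norm{P_V^{T'}\Pi_VJ_2}\le3\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $H\subset\HH$ be spanned by the right singular vectors of $\iota_0$ with
$\sigma_j>\delta/3$, and let $J:=\iota_0|_H$. Then
$\Phi_\ell(J,\delta/3)=N_\ell(\delta/3)$. We claim that there is a subspace
$V\subset L_0^2$ with
\[
 \dim V\le C\,N_\ell(\delta/3),\qquad\mathcal E_T(V,J)\le\delta/6 .
\]
If $P$ is $M$-sectorial, this follows from Proposition~\ref{prop:galerkin} on
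$\XX=L_0^2$ and \eqref{eq:scaling}. If $P$ is reversible, split $L_0^2$ into
the spectral subspaces of $P$ for $[0,1]$ and $[-1,0)$. On them, $P$ and $-P$
respectively have numerical range in $[0,1-\gamma]$, so the proposition
applies with $M=1$. Changing the sign of $P$ does not change $\mathcal E_T$.
The claim now follows from \eqref{eq:split} and \eqref{eq:scaling}.

On $H^\perp$, the operator $\iota_0$ has norm at most $\delta/3$. Adding the
constant functions to $V$, we get
\[
 \mathcal E_T(\R\mathbf 1\oplus V,\iota)=\mathcal E_T(V,\iota_0)
 \le\delta/6+2\delta/3 .
\]
Lemma~\ref{lem:lift} with $\varepsilon=\delta/6$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $\gamma=0$ and $T=\infty$ in Theorem~\ref{thm:upper}, and use
$N_\infty(\delta/3)\le9\kappa^2/\delta^2$.
\end{proof}

\subsection{Proof of the lower bound}
We construct a chain under which the leading singular functions of $\iota_0$
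evolve in mutually orthogonal subspaces, each of them on all time scales up
to $1/\gamma$. The following lemma, proved in the appendix, measures the cost
of one such function.

\begin{lemma}\label{lem:one}
Let $\Lambda\ge\log4$, and let $w(\dd x):=\dd x/(\Lambda x)$ on
$[e^{-\Lambda},1]$. Put $g_t(x):=e^{-tx}$. Let $0<\varepsilon\le1/3$, and let
$R$ be a self-adjoint operator on $L^2(w)$ with $0\le R\le\id$ and
$\ip{(\id-R)g_t}{g_t}\le\varepsilon^2$ for all integers $t\ge1$. Then, with an
absolute constant $c>0$,
\[
 \Tr R\ge c\,\Lambda\log\Big(1+\frac1{\Lambda\varepsilon^2}\Big).
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $m$ be the number of indices with $\sigma_j>3\delta$. Choose orthonormal
$h_1,\dots,h_m\in\HH$ and orthonormal $e_1,\dots,e_m\in L_0^2$ with
$\iota_0h_j=\sigma_je_j$. Put $\Lambda:=\log(1/(2\gamma))$. Then
$\log4\le\Lambda\le\ell\le3\Lambda$. Let $w$ be as in Lemma~\ref{lem:one}.

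We halve $E$ repeatedly by Lyapunov's theorem, applied to the functions $1$,
$e_i$ and $e_ie_j$. This defines a measurable map $E\to\{0,1\}^\N$. For each of
these functions $f$, the map carries the signed measure $f\,\dd\pi$ to
$\int f\,\dd\pi$ times the fair coin measure. Composing it with a map which
carries the coin measure to $w$, we obtain $\xi\colon E\to[2\gamma,1]$ with law
$w$ and
\begin{equation}\label{eq:independent}
 \int g(\xi)\,e_i\,\dd\pi=0,\qquad
 \int g(\xi)\,e_ie_j\,\dd\pi=\mathbf 1_{\{i=j\}}\int g\,\dd w
\end{equation}
for all bounded measurable $g$.

Let $\theta:=e^{-\xi}$, so that $\theta\le e^{-2\gamma}\le1-\gamma$. Consider
the chain which stays at $x$ with probability $\theta(x)$ and otherwise draws a
new state from the distribution proportional to $(1-\theta)\,\dd\pi$. Its
operator is
\[
 Pf=\theta f+(1-\theta)\,
 \frac{\int(1-\theta)f\,\dd\pi}{\int(1-\theta)\,\dd\pi}.
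\]
It is self-adjoint and positive semidefinite. It has gap $\gamma$, since for
real $f\in L_0^2$,
\[
 \ip{(\id-P)f}{f}=\min_{b\in\R}\int(1-\theta)(f-b)^2\,\dd\pi
 \ge\gamma\norm f^2 .
\]
By \eqref{eq:independent}, $P^te_j=g_t(\xi)e_j$ for all $t$. Also by
\eqref{eq:independent}, the maps $I_jg:=g(\xi)e_j$ are isometries from $L^2(w)$
into $L^2_0$ with mutually orthogonal ranges.

Suppose that $A$ has finite rank and $\err{A^t-P^t}\le\delta$ for
$1\le t\le T$. Put $V:=\iota_0\range(A)$. Projecting
$\iota A^th_j-P^t\iota h_j$ onto $L_0^2$ shows that
\[
 \dist(\sigma_jI_jg_t,V)\le\delta
\]
for $t\le T$. For $t>T$, the same bound holds because
$\norm{\sigma_jI_jg_t}\le\sigma_1e^{-\gamma T}\le\delta$. Hence
$R_j:=I_j^*\Pi_VI_j$ satisfies the hypotheses of Lemma~\ref{lem:one} with
$\varepsilon=\delta/\sigma_j$. As the ranges of the $I_j$ are orthogonal,
\[
 \rank A\ge\Tr\Pi_V\ge\sum_{j=1}^m\Tr R_j
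 \ge c\sum_{j=1}^m\Lambda\log\Big(1+\frac{\sigma_j^2}{\Lambda\delta^2}\Big)
 \ge\frac c3\,N_\ell(3\delta).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sharp}]
For $\gamma>0$, combine Theorems~\ref{thm:upper} and~\ref{thm:lower}. For
$\gamma=0$, let the gap in Theorem~\ref{thm:lower} tend to zero. Finally,
$\delta^2N_\infty(\delta)\to\sum_j\sigma_j^2$ as $\delta\to0$. This limit is
positive because $\iota_0$ has dense range in $L_0^2\neq\{0\}$.
\end{proof}

\subsection{General Markov operators}

\begin{proof}[Proof of Theorem~\ref{thm:characterization}]
The implication (i)$\Rightarrow$(ii) is trivial.

(ii)$\Rightarrow$(iii). Let $A$ be compact and satisfy \eqref{eq:goal}, and let
$f\in\HH$. The Riesz projection for the spectrum of $A$ in
$\{\abs\zeta\ge1/2\}$ has finite rank. Hence $A^tf=u_t+v_t$, where the $u_t$
lie in a fixed finite-dimensional space and $v_t\to0$ in $\HH$. By
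\eqref{eq:goal}, the sequence $\iota A^tf$ is bounded in $L^2(\pi)$, so it is
relatively compact. Thus $\{P^t\iota f:t\ge1\}$ lies within
$\delta\norm f_\HH$ of a compact set. Since $\delta$ is arbitrary, the orbit is
totally bounded. This extends to all of $L^2(\pi)$ by density and
$\norm{P^t}\le1$.

(iii)$\Rightarrow$(iv). For $f\in\XX_{\mathrm u}^\perp$, the weak closure of
the orbit contains $0$. By compactness it equals the norm closure. So the
nonincreasing sequence $\norm{P^tf}$ tends to zero.

(iv)$\Rightarrow$(i). Since $\iota$ is compact, there is an operator $J$ with
$\norm{\iota-J}\le\delta$ whose range lies in a space $F_0\oplus F_1$ of the
following kind. The space $F_0$ is spanned by the real and imaginary parts of
finitely many eigenfunctions with eigenvalues of modulus one, and $F_1$ is a
finite-dimensional space of real functions in $\XX_{\mathrm u}^\perp$. Choose
$T$ with $\norm{P^T|_{F_1}}\,\norm J\le\delta$, and put
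\[
 V:=F_0+F_1+PF_1+\dots+P^TF_1 .
\]
Then $P_V^t=P^t$ on $F_0$ for all $t$, and on $F_1$ for $t\le T$. For $t>T$,
both operators have norm at most $\norm{P^T|_{F_1}}$ on $F_1$. Hence
$\mathcal E_\infty(V,J)\le2\delta$ and $\mathcal E_\infty(V,\iota)\le4\delta$.
Lemma~\ref{lem:lift} gives \eqref{eq:goal} with $5\delta$ in place of
$\delta$.
\end{proof}

\begin{example}[No uniform rank bound in general]\label{ex:register}
Let $\pi$ be atomless, and let $b_0,b_1,\dots$ be independent symmetric signs
on $(E,\pi)$. Fix $f\in\HH$ with $\norm{\iota f-b_0}\le1/4$, and put
$\delta:=1/(4\norm f_\HH)$. For finite $T$, let
\[
 p(x,\cdot):=\pi\big(\,\cdot\mid b_0=b_1(x),\dots,b_{T-1}=b_T(x)\big).
\]
This chain preserves $\pi$ and is exactly in equilibrium after $T+1$ steps.
Moreover, $P^tb_0=b_t$ for $t\le T$. If $A$ has error at most $\delta$ up to
time $T$, then the orthonormal functions $b_1,\dots,b_T$ all lie within $1/2$
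of $V:=\iota\range(A)$. Therefore
$\rank A\ge\sum_{t=1}^T\norm{\Pi_Vb_t}^2\ge3T/4$, while $\delta$ does not
depend on $T$.
\end{example}

\section{Empirical estimation with Tikhonov--Phillips regularization}
\label{sec:empirical}

Let $(x_i,y_i)$, $i\ge1$, be independent copies of $(X_0,X_1)$. Let
$\widehat\mu$ and $\widehat\mu'$ be the averages of $\varphi(x_i)$ and of
$\varphi(y_i)$ over $i\le n$. With $(f\otimes g)h:=\ip{g}{h}f$, put
\[
 \widehat C:=\frac1n\sum_{i=1}^n\varphi(x_i)\otimes\varphi(x_i)
 -\widehat\mu\otimes\widehat\mu,\qquad
 \widehat D:=\frac1n\sum_{i=1}^n\varphi(x_i)\otimes\varphi(y_i)
 -\widehat\mu\otimes\widehat\mu' .
\]
Following the centering approach of \cite{DLI}, we define
$\widehat A:=(\widehat C+\lambda_n\id)^{-1}\widehat D$ and the forecasts
\begin{equation}\label{eq:forecast}
 \widehat P_{n,t}f:=\widehat A^tf+\ip{\widehat\mu}{f-\widehat A^tf}_\HH\,
 \mathbf 1\in L^2(\pi),\qquad f\in\HH .
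\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:estimation}]
The population versions of $\widehat\mu$, $\widehat C$ and $\widehat D$ are
$\mu:=\int\varphi\,\dd\pi$, $C_0:=\iota_0^*\iota_0$ and
$D_0:=\iota_0^*P\iota_0$. By Hoeffding's inequality and the Borel--Cantelli
lemma, all three estimation errors are almost surely $O(\sqrt{\log n/n})$ in
norm. Writing $\lambda=\lambda_n$, they are thus $o(\lambda^2)$. We argue on
this event.

Put $B:=(C_0+\lambda\id)^{1/2}$, $U:=\iota_0B^{-1}$ and $G:=U^*PU$. Then
\[
 \widehat G:=B\widehat AB^{-1}
 =\big(\id+B^{-1}(\widehat C-C_0)B^{-1}\big)^{-1}
 \big(G+B^{-1}(\widehat D-D_0)B^{-1}\big).
\]
We have $\norm G\le\norm U^2=1-\lambda/(\sigma_1^2+\lambda)$ and
$\norm{\widehat G-G}=o(\lambda)$. Hence $\widehat G$ is a contraction for all
large $n$.

Since $\iota_0$ has dense range, the contractions
$UU^*=\iota_0\iota_0^*(\iota_0\iota_0^*+\lambda\id)^{-1}$ converge strongly to
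the identity of $L_0^2$. Fix $t\ge1$. We have
$G^tB=U^*P(UU^*P)^{t-1}\iota_0$ and $\norm{\widehat G^tB-G^tB}\to0$. By
compactness of $\iota_0$, it follows that
\[
 \iota_0\widehat A^t=U\widehat G^tB\to P^t\iota_0\ \text{ in norm},
 \qquad\limsup_{n\to\infty}\norm{\widehat G^tB}\le\norm{P^t\iota_0}.
\]
For $t\ge t_0$ and large $n$, contractivity gives
$\norm{\iota_0\widehat A^t}\le\norm{\widehat G^{t_0}B}$. Consequently,
\[
 \limsup_{n\to\infty}\ \sup_{t\ge1}\norm{\iota_0\widehat A^t-P^t\iota_0}
 \le2\norm{P^{t_0}\iota_0}.
\]
By \eqref{eq:equilibrium} and compactness, the right-hand side tends to zero
as $t_0\to\infty$. Finally,
\[
 \widehat P_{n,t}f-P^t\iota f=(\iota_0\widehat A^t-P^t\iota_0)f
 +\ip{\widehat\mu-\mu}{f-\widehat A^tf}_\HH\,\mathbf 1 .
\]
The last term tends to zero uniformly in $t$ and in $\norm f_\HH\le1$, because
$\norm{\widehat A^t}=\norm{B^{-1}\widehat G^tB}\le\lambda^{-1/2}\norm B$ for
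large $n$.
\end{proof}

\section{Application: Sobolev kernels and nonreversible dynamics}
\label{sec:application}

Suppose that $\pi$ is atomless and $\sigma_j\asymp j^{-\alpha}$ with
$\alpha>1/2$. This is the case, with $\alpha=s/d$, for the Sobolev space of
order $s>d/2$ on $[0,1]^d$ and a density bounded away from zero and infinity.
One step can then be approximated with rank $O(\delta^{-1/\alpha})$. For small
$\delta$, Corollary~\ref{cor:sharp} shows that the worst-case rank for all
times, over reversible chains with gap $\gamma\le1/8$, is of exact order
\[
 \min\Big\{\big(\log\tfrac1\gamma\big)^{1-\frac1{2\alpha}}\,
 \delta^{-1/\alpha},\ \delta^{-2}\Big\}.
\]
Indeed, put $j_*:=(\ell\delta^2)^{-1/(2\alpha)}$. The terms of $N_\ell(\delta)$
are comparable to $\ell\log(1+(j_*/j)^{2\alpha})$. Their sum is of order
$\ell j_*$ if $j_*\ge1$, and of order $\delta^{-2}$ otherwise. In comparison,
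a rational Krylov space of the size in \cite{DKZ} for each relevant singular
function leads to a total dimension of order
$\log(1/\gamma)\,\delta^{-1/\alpha}\log(1/\delta)$.

The sector condition covers standard nonreversible models. Suppose that a
Markov operator $P'$ satisfies the usual condition
$\abs{\ip{(\id-P')f}{f}}\le M_0\operatorname{Re}\ip{(\id-P')f}{f}$ for complex
$f$, with $M_0\ge1$. Then its lazy version $P=(\id+P')/2$ is
$2M_0$-sectorial. To see this, note that every $w$ in the numerical range of
$P$ satisfies $\abs w^2\le\operatorname{Re}w$, so that
\[
 1-\abs w\ge\tfrac12\operatorname{Re}(1-w)\ge\abs{1-w}/(2M_0).
\]
In continuous time, let $P=e^{-\tau L}$, where $L$ is $m$-sectorial with
vertex $0$ and half-angle $\omega$ less than a right angle. The numerical
range of $P$ then lies in the convex hull of $1$ and the disc
$\{\abs w\le\sin\omega\}$, see \cite{AZ}. Hence $P$ is $M$-sectorial with
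$M=2/(1-\sin\omega)$, and the constant in Theorem~\ref{thm:upper} does not
depend on the lag $\tau$.

\section{Outlook}\label{sec:outlook}

For reversible and sectorial chains, the one-step approximation of \cite{MK}
extends to the entire evolution, with a rank that does not depend on how
slowly the chain mixes. Two questions are left open.
\begin{enumerate}[(i)]
\item We have not optimized the dependence of Theorem~\ref{thm:upper} on $M$.
Its sharp form would quantify the cost of irreversibility.
\item The spaces of Proposition~\ref{prop:galerkin} are built from $P$, while
the estimator of Theorem~\ref{thm:estimation} has growing rank and comes with
no rate. We do not know how many observations are needed to reach a given
time-uniform accuracy with the optimal rank.
\end{enumerate}

\appendix

\section{Proof of Lemma~\ref{lem:one}}

Norms and inner products refer to $L^2(w)$. For a polynomial $q$, let
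$\abs q_1$ be the sum of the absolute values of its coefficients. If $q(0)=0$
and $u(x)=q(e^{-x})$, the triangle inequality gives
$\norm{(\id-R)^{1/2}u}\le\varepsilon\abs q_1$. Suppose that finitely many such
functions $u_i(x)=q_i(e^{-x})$ satisfy the Bessel bound
$\sum_i\ip{g}{u_i}^2\le\beta\norm g^2$ for all $g\in L^2(w)$. Then
\begin{equation}\label{eq:frame}
 \beta\Tr R\ge\sum_i\ip{Ru_i}{u_i}
 \ge\sum_i\big(\norm{u_i}^2-\varepsilon^2\abs{q_i}_1^2\big).
\end{equation}
Let $n:=\lfloor\Lambda/\log2\rfloor$. Then $n\ge\Lambda/(2\log2)$, and the
support of $w$ contains $[2^{-n},1]$. We use Frullani's integral
$\int_0^\infty(e^{-sx}-e^{-tx})\,\dd x/x=\log(t/s)$.

\emph{Step 1: $\Tr R\ge c\min\{\Lambda,\varepsilon^{-2}\}$.}
The single function $g_1$, with $\beta=1$, gives $\Tr R\ge e^{-2}-1/9>0$. Let
$b:=\lceil200\,\varepsilon^2\Lambda/\log2\rceil$. If $b>n$, then
$\varepsilon^{-2}<400$ and we are done. Otherwise put $d:=\lfloor n/b\rfloor$,
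$\beta:=b\log2/\Lambda\ge200\,\varepsilon^2$ and
\[
 u_i:=g_{2^{ib}}-g_{2^{(i+1)b}},\qquad0\le i<d .
\]
These functions are nonnegative, with $\sum_iu_i\le1$ and
$\int u_i\,\dd w\le\beta$. The Cauchy--Schwarz inequality gives
$\ip{g}{u_i}^2\le\beta\int g^2u_i\,\dd w$, and hence the Bessel bound with
constant $\beta$.

The interval $[2^{-(i+1)b},2^{-ib}]$ has $w$-measure $\beta$. On it, with
$y=2^{ib}x\le1$, we have $u_i\ge e^{-y}-e^{-\max\{1,2y\}}\ge1/5$. Thus
\eqref{eq:frame} yields
\[
 \Tr R\ge d\Big(\frac1{25}-\frac{4\varepsilon^2}{\beta}\Big)\ge\frac d{50}
 \ge\frac n{100\,b}\ge c\min\{\Lambda,\varepsilon^{-2}\}.
\]
This proves the lemma as long as $1/(\Lambda\varepsilon^2)$ is bounded by an
absolute constant.

\emph{Step 2: many functions on each scale.}
There is an absolute constant $C_1\ge1$ such that, for every $m\ge1$ and every
polynomial $q$ of degree less than $m$,
\begin{equation}\label{eq:legendre}
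 \abs q_1^2\le C_1^{2m}\int_{1/2}^1q(e^{-y})^2\,\frac{\dd y}{y}.
\end{equation}
To see this, expand $q$ in the orthonormal Legendre polynomials of the
interval $[e^{-1},e^{-1/2}]$. Their coefficients grow at most exponentially
with the degree, and the sum of the squared expansion coefficients is at most
the integral in \eqref{eq:legendre}.

Fix an integer $\nu\ge1$ with $1.8^\nu\ge C_1$. Let
$\chi(y):=4(e^{-y}-e^{-2y})$, and note that $\chi\ge0.9$ on $[1/2,1]$. For
$0\le k<n$, put $\chi_k(x):=\chi(2^kx)$. Then $\sum_k\chi_k\le4$ by
telescoping, and $\int\chi_k\,\dd w\le4\log2/\Lambda$. Consider the
$m$-dimensional spaces
\[
 \mathcal U_k:=\big\{x\mapsto\chi_k(x)^{\nu m}\,q(e^{-2^kx}):\ \deg q<m\big\}.
\]
Let $u\in\mathcal U_k$ have norm one, with associated polynomial $q$.
Restricting the integral of $u^2$ to $[2^{-k-1},2^{-k}]$ and using
\eqref{eq:legendre}, we find
\begin{equation}\label{eq:coefficients}
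 \abs q_1^2\le\Lambda\,\big(C_1\,0.9^{-\nu}\big)^{2m}.
\end{equation}
Where $\chi_k\le1/2$, we have $u^2/\chi_k\le4\cdot2^{-2\nu m}\abs q_1^2\chi_k$.
Elsewhere $u^2/\chi_k\le2u^2$. Therefore
\[
 \int\frac{u^2}{\chi_k}\,\dd w
 \le2+16\log2\cdot\big(C_1\,1.8^{-\nu}\big)^{2m}\le14 .
\]
By the Cauchy--Schwarz inequality, the orthogonal projection of any $g$ onto
$\mathcal U_k$ has squared norm at most $14\int g^2\chi_k\,\dd w$. Hence the
union of orthonormal bases of $\mathcal U_0,\dots,\mathcal U_{n-1}$ satisfies
the Bessel bound with $\beta=56$.

Each of these $nm$ functions is a polynomial in $e^{-x}$ without constant
term. Since $\abs\cdot_1$ is submultiplicative, \eqref{eq:coefficients} bounds
its coefficient sum by $\Lambda^{1/2}C_2^m$, where $C_2:=C_1(8/0.9)^\nu$. If
$\Lambda\varepsilon^2C_2^{2m}\le1/2$, then \eqref{eq:frame} gives
$\Tr R\ge nm/112$.

If $1/(\Lambda\varepsilon^2)\ge2C_2^2$, the largest such $m$ is at least $1$,
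and at least $c\log(1+1/(\Lambda\varepsilon^2))$. This proves the lemma in
that range. The remaining range is covered by Step~1. \qed

\end{document}
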